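\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
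\newcommand{\Id}{\mathrm{Id}}
\newcommand{\MI}{\mathrm{MI}}

\title[Operator Learning for MFGs with Arbitrary Monotone Costs]{Operator Learning for Mean-Field Games with Arbitrary Monotone Costs: Sharp Rates and the Need for Adaptive Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The solution operator of a mean-field game (MFG) sends an initial distribution and a cost functional to the equilibrium value function. We determine how much information about the terminal cost is needed to approximate this operator over all Lasry--Lions monotone costs with $s$ bounded derivatives. With $N$ linear measurements taken in $r$ adaptive rounds, the optimal error is of order $\omega(N)^{s+s^2+\dots+s^r}$. Here $\omega(N)=N^{-1/(d-1)}$ for games with $d$ states, and $\omega(N)=(\log N)^{-2\sigma/m}$ for second-order games on the torus $\T^m$ with costs valued in $H^\sigma$. Thus, on a continuous state space, every architecture with a fixed linear encoder suffers from the curse of parametric complexity, and no bounded number of rounds removes it. For $s\ge2$, about $\log_s\log(1/\eps)$ rounds are necessary and sufficient to reach accuracy $\eps$ with polynomially many measurements. The optimal rates are attained by a method that is trained on a single affine family of terminal costs. With finitely many states, it generalizes to all monotone terminal costs at an algebraic rate.
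\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Mean-field games (MFGs) \cite{HMC,LL} describe Nash equilibria among a continuum of identical players through a forward--backward system of equations. This system must be solved again whenever the initial distribution or the costs change, which has motivated attempts to learn its solution operator.

Hofgard, Cohen and Lauri\`ere \cite{HCL} did so for games with $d$ states whose terminal cost belongs to a $k$-parameter family. From $n$ solved games they obtain a mean squared error of order $n^{-1/(d+k+4)}\log n$, a bound that degenerates as $k\to\infty$. They restrict attention to parametrized costs because the MFG system depends on the terminal cost \cite[Appendix F]{HCL}. They leave open infinite-dimensional classes of costs and continuous state spaces, and suggest DeepONets or Fourier neural operators (FNOs) for these problems \cite[Section 6]{HCL}.

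This paper treats both problems. The deciding feature of an architecture turns out to be the number of times it can use what it has learned about the cost to choose where to measure next.

\noindent\textbf{Main Contributions.} Let the terminal cost range over all monotone functionals with $s$ bounded derivatives, and write $s_r:=s+s^2+\dots+s^r$.
\begin{itemize}
\item \textbf{Sharp rates:} With $r$ rounds, the number $N$ of linear measurements needed for accuracy $\eps$ satisfies
\[
N\asymp\eps^{-(d-1)/s_r}\ \text{ with $d$ states},\qquad
\log N\asymp\eps^{-m/(2\sigma s_r)}\ \text{ on }\T^m .
\]
This holds for every Hamiltonian, running cost, horizon and initial distribution that satisfy our assumptions (Theorem~\ref{thm:main}).
\item \textbf{Parametric complexity:} On the torus, networks with a fixed linear encoder must have exponential size. The lower bound also holds for a random cost with known distribution (Theorem~\ref{thm:average}). We find the number of rounds that makes $N$ polynomial, up to an additive constant when $s\ge2$ (Corollary~\ref{cor:curse}).
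\item \textbf{Algorithm:} The optimal rates are attained with point values of the cost. The only trained component is the flow map of one affine family of terminal costs.
\item \textbf{Generalization error:} With $d$ states, $n$ solved games from that family give squared error $\mathcal O((\log n/n)^{1/d})$, uniformly over the whole infinite-dimensional class (Theorem~\ref{thm:transfer}).
\end{itemize}

\noindent\textbf{Operator Learning.} DeepONet \cite{Lu}, PCA-Net \cite{BHKS}, and an FNO \cite{Li} evaluated on a fixed grid see their input through linear measurements chosen in advance. Lanthaler and Stuart \cite{LS} constructed smooth operators for which such architectures need exponential size. They also showed that Hamilton--Jacobi equations escape this curse, by learning a characteristic flow that does not depend on the input function. Our lower bounds exhibit the curse for the solution operator of a standard PDE system. Our upper bounds identify a flow that does not depend on the terminal cost, and so carry the idea of \cite{LS} over to MFGs.

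\noindent\textbf{Related Work.} The methods of \cite{CLZ,WLL} learn equilibria as functions of the population distribution. Besides \cite{HCL}, the closest guarantees for varying costs are those of \cite{FKY}, for linear--quadratic games on a short horizon. Monotone-operator solvers for a single game are analyzed in \cite{BEVZ,GBDMO}.

It is classical that adaptive information helps with nonlinear equations and initial-value problems \cite{Sik,Kac}. Lower bounds with limited rounds are known for convex optimization \cite{Nem,DRY,DG} and for Brouwer fixed points \cite{BL}, and a $\log\log(1/\eps)$ bound for second-order methods appears in \cite{ASS}. These bounds on rounds concern local queries. A trained encoder can use arbitrary linear functionals, which our lower bounds must therefore allow.

Several of our tools are borrowed. The stability estimate is the duality argument of \cite{LL}, used for finite states in \cite{CP,HCL}. The iteration in Section~\ref{sec:method} is a forward--backward splitting \cite{CR}. Nested packings are used for round lower bounds in \cite{DRY}. The proof for random costs combines pointer chasing \cite{NW} with a Gaussian channel estimate of the kind used in sparse recovery \cite{PW}.

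\noindent\textbf{Organization.} Section~\ref{sec:background} introduces the games and the measurement model. Section~\ref{sec:method} presents the method, Section~\ref{sec:guarantees} states the results, and Section~\ref{sec:examples} gives examples. All proofs are in Appendix~\ref{sec:proofs}.

\section{Background}
\label{sec:background}

\subsection{Monotone MFGs}

\noindent\textbf{State spaces.} We treat two settings in a common notation.
\begin{itemize}
\item \emph{Finite states.} Here $\calX=[d]$ with $d\ge2$, $E=\R^d$ with the Euclidean norm, $\calL=0$, and $\nabla u(x)=(u(y)-u(x))_{y\ne x}$.
\item \emph{Torus.} Here $\calX=\T^m$, $E=H^\sigma(\T^m)$ for an integer $\sigma>m/2+2$, $\calL$ is the Laplacian $\Delta$, and $\nabla$ is the gradient.
\end{itemize}
We write $\|\cdot\|$ for the norm of $E$, $\|\cdot\|_*$ for that of its dual $E^*$, and $J:E^*\to E$ for the Riesz isometry. The pairing $\langle p,\mu\rangle$ extends integration against a measure, and $\|\cdot\|_1$ is the total variation norm. The set $\calP$ of probability measures on $\calX$ is convex and compact in $E^*$.

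Measures are identified with their densities. Let $E_0\subset E$ be the subspace of functions with mean zero. Let $\B$ and $\B_*$ be the closed unit balls of $E_0$ and $E^*$, so that $\B\subset\B_*$.

\noindent\textbf{MFG system.} A \emph{cost} is a Lipschitz map $g:\calP\to E$, and we write $g(x,\mu)=g(\mu)(x)$. It is \emph{monotone} if $\langle g(\mu)-g(\mu'),\mu-\mu'\rangle\ge0$ for all $\mu,\mu'\in\calP$. An equilibrium with running cost $F$, terminal cost $g$ and initial distribution $\eta$ is a solution of
\begin{equation}
\label{eq:mfg}
\begin{cases}
\partial_tu+\calL u+H(x,\nabla u)+F(x,\mu(t))=0, & \textbf{(HJB)}\\
\frac{d}{dt}\langle\varphi,\mu\rangle=\langle\calL\varphi+D_qH(\cdot,\nabla u)\cdot\nabla\varphi,\mu\rangle\quad\text{for all }\varphi\in E, & \textbf{(KFP)}\\
\mu(0)=\eta,\qquad u(T)=g(\mu(T)).
\end{cases}
\end{equation}

\begin{assumption}
\label{asmp:game}
The cost $F$ is monotone. The Hamiltonian $H(x,q)$ is concave in $q$, and $D_qH$ is Lipschitz in $q$, uniformly in $x$. Moreover:
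\begin{enumerate}
\item With finite states, $H(x,q)=\min_{a\in\mathbb A^{d-1}}\{f(x,a)+a\cdot q\}$ for a continuous $f$ and a compact interval $\mathbb A\subset[0,\infty)$, and $H(x,\cdot)$ is strongly concave near $q=0$. Initial distributions range over $\calP_0:=\calP$.
\item On the torus, $H$ is smooth, $D^2_{qq}H$ is negative definite, and $|D_xH|\le C(1+|q|)$. Initial distributions range over $\calP_0:=\{\eta\in\calP:\|\eta\|\le R_0,\ \eta\ge1/R_0\}$ for a fixed $R_0\ge1$.
\end{enumerate}
\end{assumption}

This assumption is in force throughout. For monotone $g$, the system has a unique solution $(u^{\eta,g},\mu^{\eta,g})$. Existence is the usual application of Schauder's theorem \cite{LL,GMS}, and uniqueness follows from Lemma~\ref{lem:stability}.

\subsection{Flow Maps and Sensors}

\noindent\textbf{Class of costs.} Fix $\Lambda>0$ and an integer $s\ge1$. Let $\calG^s$ consist of the monotone costs that extend to $C^{s-1}$ maps $E^*\to E$ such that $g,Dg,\dots,D^{s-1}g$ are bounded by $\Lambda$ and $\Lambda$-Lipschitz on $\calP$. The regularity assumed in \cite{HCL} is $s=2$. On the torus, these are regularizing couplings of the kind used for the master equation \cite{CDLL}. Our target is the \textbf{flow map}
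\[
\Phi:[0,T]\times\calP_0\times\calG^s\to E,\qquad \Phi(t,\eta,g):=u^{\eta,g}(t).
\]

\begin{definition}
A \textbf{sensor} is any real linear functional on the vector space of costs. An \textbf{$r$-round method with $N$ sensors} applies $r$ successive batches of sensors to $g$, at most $N$ in total. Each batch is a function of $\eta$ and of the values returned by earlier batches. The output $\widehat u$ is a function of $\eta$ and of all the values. These functions are defined for all real values, and are measurable but otherwise arbitrary. We set
\[
e_r(N):=\inf_{\text{methods}}\ \sup_{\eta\in\calP_0,\ g\in\calG^s}\|\widehat u-u^{\eta,g}\|_\infty .
\]
\end{definition}

A network composed with a fixed linear encoder is a one-round method, whatever its depth and however the encoder was trained.

\noindent\textbf{Resolution.} For $M\ge2$, define
\[
\omega(M):=M^{-1/(d-1)}\ \text{ with finite states},\qquad
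\omega(M):=(\log M)^{-2\sigma/m}\ \text{ on the torus}.
\]
In the norm $\|\cdot\|_*$, for every integer $M\ge2$,
\begin{equation}
\label{eq:entropy}
\B\text{ is covered by $M$ balls of radius }C\omega(M)\text{ and contains $M$ points }c\,\omega(M)\text{ apart}.
\end{equation}
With finite states this is a volume count. On the torus it is the classical fact that the unit ball of $H^{2\sigma}$ has metric entropy of order $\eps^{-m/(2\sigma)}$ in $L^2$ \cite[Section 3.3]{ET}. Here and below, $c,C>0$ depend only on $\calX$, $E$, $T$, $\Lambda$, $s$ and the data in Assumption~\ref{asmp:game}. Further dependence is shown by a subscript.

\section{Learning the Flow Map for All Costs}
\label{sec:method}

\noindent\textbf{Training family.} Two solutions of \eqref{eq:mfg} that differ only in their terminal costs satisfy
\begin{equation}
\label{eq:beta}
\langle u(T)-u'(T),\mu(T)-\mu'(T)\rangle\le-\beta\|\mu(T)-\mu'(T)\|_*^2,
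\end{equation}
where $\beta>0$ does not depend on the costs (Lemma~\ref{lem:stability}). Set $\lambda:=\Lambda^2/\beta$ and $\theta:=(\lambda/(\lambda+\beta))^{1/2}<1$. We train only on the affine costs
\[
g_\kappa(\mu):=\kappa+\lambda J\mu,\qquad
\kappa\in\calK:=\{\kappa\in E:\|\kappa\|\le\Lambda+\lambda\max\nolimits_{\mu\in\calP}\|\mu\|_*\}.
\]
With finite states, $g_\kappa(x,\mu)=\kappa_x+\lambda\mu_x$. Up to the factor $\lambda$ and the range of $\kappa$, this is the family in the quadratic experiments of \cite{HCL}.

Write $\Phi_0(t,\eta,\kappa):=u^{\eta,g_\kappa}(t)$ and $Z(\eta,\kappa):=\mu^{\eta,g_\kappa}(T)$. A pair $(\Psi,\widehat Z)$ is a \textbf{$\rho$-accurate surrogate} if $\|\Psi-\Phi_0\|_\infty\le\rho$ and $\|\widehat Z-Z\|_*\le\rho$ for all $\eta\in\calP_0$ and $\kappa\in\calK$.

\noindent\textbf{Architecture.} Let $z^g:=\mu^{\eta,g}(T)$ and $\kappa^g:=g(z^g)-\lambda Jz^g$. The costs $g$ and $g_{\kappa^g}$ agree at $z^g$, so uniqueness gives
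\begin{equation}
\label{eq:reduction}
\Phi(t,\eta,g)=\Phi_0(t,\eta,\kappa^g),\qquad z^g=Z(\eta,\kappa^g).
\end{equation}
It remains to locate $z^g$. Given a closed convex set $\calC\subset\calP$ containing $z^g$, and an approximation $\widehat g$ of $g$ on $\calC$, we start at any point of $\calC$ and iterate
\begin{equation}
\label{eq:iteration}
z\longleftarrow\operatorname{proj}_{\calC}\widehat Z\big(\eta,\widehat g(z)-\lambda Jz\big).
\end{equation}
The projection is taken in $E^*$. With exact $Z$ and $g$, this map is a $\theta$-contraction for every horizon $T$.

\noindent\textbf{Sampling method.} Taking $\widehat g=g$ spends one round on each step of \eqref{eq:iteration}. Algorithm~\ref{alg:rounds} saves rounds by building a piecewise Taylor model of $g$ on a set known to contain $z^g$, and then shrinking that set. The radii $\delta_j$ and the constant $C_0$ are fixed in Appendix~\ref{sec:upper}.

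\begin{algorithm}[h]
\caption{Evaluating the Flow Map in $r$ Rounds}\label{alg:rounds}
\begin{algorithmic}[1]
\Require $\eta\in\calP_0$, a $\rho$-accurate surrogate $(\Psi,\widehat Z)$, integers $r$ and $M$
\State $\widehat z\gets$ the uniform distribution
\For{$j=0,\dots,r-1$}
\State $\calC_j\gets\calP\cap(\widehat z+\delta_j\B+C_0\rho\,\B_*)$
\State Cover $\calC_j$ by $M$ balls centered in $\calP$, using \eqref{eq:entropy}
\State Sample $g$ near the centers and form $\widehat g$ by Lemma~\ref{lem:taylor} \Comment{One batch}
\State $z\gets$ the result of $\lceil\log\rho/\log\theta\rceil$ steps of \eqref{eq:iteration} on $\calC_j$ \Comment{No sensors}
\State $\kappa\gets\widehat g(z)-\lambda Jz$, \quad $\widehat z\gets\widehat Z(\eta,\kappa)$
\EndFor
\State \Return $\widehat u=\Psi(\cdot,\eta,\kappa)$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}
\label{sec:guarantees}

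We prove matching bounds on $e_r(N)$, followed by a generalization bound. The bounds match because of a regularity result: terminal costs steer the terminal distribution onto a full ball of $E_0$, with no loss of derivatives. Fix $\eta\in\calP_0$. For $p\in E$, let $(u^p,\mu^p)$ solve \eqref{eq:mfg} with $g\equiv p$, and set $S(p):=\mu^p(T)$ and $z_*:=S(0)$.

\begin{theorem}
\label{thm:steering}
There are $a_0,C>0$, independent of $\eta$, and a map $A:z_*+a_0\B\to E_0$ such that
\[
A(z_*)=0,\qquad S(A(z))=z,\qquad \|A(z)-A(z')\|\le C\|z-z'\|.
\]
\end{theorem}

An uncertainty $\delta$ in $u(T)$ thus corresponds to a region comparable to $\delta\B$ for $\mu(T)$. One round resolves this region to scale $\delta\omega(N)$, which leaves uncertainty $(\delta\omega(N))^s$. Our main result shows that no method improves on this recursion.

\begin{theorem}
\label{thm:main}
There are $c,C>0$ such that the following hold for all $r\ge1$.
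\begin{enumerate}
\item[(a)] For all $N\ge2$,
\[
e_r(N)\ge(c\,\omega(N))^{s_r}.
\]
The bound persists if $\eta$ is fixed, $g$ is the derivative of a $C^\infty$ convex functional, and the method only has to return one prescribed value $u^{\eta,g}(t,x)$, or only $\mu^{\eta,g}(T)$ in the norm $\|\cdot\|_*$.
\item[(b)] Let $M\ge2$ and $(C\omega(M))^{s_r}\le\eps\le1$. With any $c\eps$-accurate surrogate, Algorithm~\ref{alg:rounds} has error at most $\eps$ on $\calP_0\times\calG^s$. It uses at most $CrM$ point values $g(x,\mu)$ with finite states, and at most $CrM\eps^{-ms}$ on the torus.
\end{enumerate}
Consequently, for each fixed $r$,
\begin{equation}
\label{eq:main}
e_r(N)\asymp\omega(N)^{s+s^2+\dots+s^r}\qquad\text{as }N\to\infty.
\end{equation}
\end{theorem}

In learning problems the test cost is random, and the encoder may be fitted to its distribution. For a suitable distribution this gains at most a power of $\log N$ with finite states, and only a constant factor on the torus.

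\begin{theorem}
\label{thm:average}
For every $\eta\in\calP_0$, $r\ge1$ and $N\ge3$, there is a probability measure $\mathbb Q$ on $\calG^s$ with the following property. For $g\sim\mathbb Q$, every $(t,x)$, and every possibly randomized $r$-round method with $N$ sensors,
\[
\Pr\Big(|\widehat u(t,x)-u^{\eta,g}(t,x)|\ge c_r\,\omega(N\log N)^{s_r}\Big)\ge\frac25 .
\]
\end{theorem}

Let $N_r(\eps):=\min\{N:e_r(N)\le\eps\}$. Following \cite{LS}, a functional is \emph{of neural network type} if it is a ReLU network composed with a linear map into a Euclidean space. Its size is the number of nonzero weights and biases of the network.

\begin{corollary}
\label{cor:curse}
As $\eps\to0$, the following hold.
\begin{enumerate}
\item[(a)] With finite states, $N_r(\eps)\asymp\eps^{-(d-1)/s_r}$ for fixed $r$. If $s\ge2$, then $\min_rN_r(\eps)\asymp\log\log(1/\eps)$.
\item[(b)] On the torus, $\log N_r(\eps)\asymp\eps^{-m/(2\sigma s_r)}$ for fixed $r$. Any functional of neural network type within $\eps$ of $g\mapsto u^{\eta,g}(t,x)$ on $\calG^s$ has size at least $\exp(c\,\eps^{-m/(2\sigma s)})$.
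\item[(c)] On the torus, fix $\alpha>ms$. The least $r$ with $N_r(\eps)\le\eps^{-\alpha}$ is
\[
(1+o(1))\frac{m}{2\sigma}\,\frac{\log(1/\eps)}{\log\log(1/\eps)}\ \text{ if }s=1,\qquad
\log_s\frac{\log(1/\eps)}{\log\log(1/\eps)}+\mathcal O(1)\ \text{ if }s\ge2 .
\]
\end{enumerate}
\end{corollary}

On the torus, the running cost can be made an input without changing the rate.

\begin{proposition}
\label{prop:running}
On the torus, let the input be a pair $(F,g)\in\calG^s\times\calG^s$, and let sensors act linearly on the pair. Then \eqref{eq:main} remains true, as does Corollary~\ref{cor:curse}(c) for $\alpha>ms+1$.
\end{proposition}

Finally, accuracy on the training family transfers to every cost.

\begin{theorem}
\label{thm:transfer}
\begin{enumerate}
\item[(a)] Run $\ell$ steps of \eqref{eq:iteration} with $\calC=\calP$, $\widehat g=g$ and a $\rho$-accurate surrogate, and return $\widehat u=\Psi(\cdot,\eta,g(z)-\lambda Jz)$. Then $\|\widehat u-u^{\eta,g}\|_\infty\le C(\rho+\theta^\ell)$ for all $\eta\in\calP_0$ and $g\in\calG^1$.
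\item[(b)] With finite states, sample $\Phi_0$ at $n\ge2$ independent uniform points of $[0,T]\times\calP\times\calK$. There is an explicit interpolating ReLU network $\Psi_n$ of size at most $Cn$ such that, with probability at least $1-1/n$, the method in (a) with $\ell=\lceil C\log n\rceil$ satisfies
\[
\sup_{\eta\in\calP,\ g\in\calG^1}\|\widehat u-u^{\eta,g}\|_\infty^2\le C\Big(\frac{\log n}{n}\Big)^{1/d}.
\]
\end{enumerate}
\end{theorem}

The exponent $1/d$ exceeds the exponent $1/(d+k+4)$ of \cite[Corollary 4.5]{HCL} for every $k$, and the bound holds for any test distribution. As in that result, labels are taken to be exact. We do not claim that $1/d$ is optimal.

\section{Examples}
\label{sec:examples}

\noindent\textbf{Example 1: The Finite-State Quadratic Model.} The high-dimensional benchmark of \cite{HCL} has $f(x,a)=4\sum_{y\ne x}(a_y-2)^2$, $\mathbb A=[1,3]$ and $F(x,\mu)=\mu_x$. The components of $D_qH$ are $2-q_y/8$, clipped to $[1,3]$, so Assumption~\ref{asmp:game} holds. For $d=10$ and $s=2$, Corollary~\ref{cor:curse} gives the following orders.
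\[
\begin{array}{c|ccccc}
\text{rounds}&1&2&3&4&\text{unrestricted}\\ \hline
\text{sensors}&\eps^{-9/2}&\eps^{-3/2}&\eps^{-9/14}&\eps^{-3/10}&\log\log(1/\eps)
\end{array}
\]

\noindent\textbf{Example 2: Controlled Brownian Motion.} On the torus, Assumption~\ref{asmp:game} holds for $H(x,q)=-|q|^2/2$ and $F=0$. When $g$ does not depend on $\mu$, the Hopf--Cole transform solves this game explicitly. Nevertheless, a DeepONet for $g\in\calG^2$ needs at least $\exp(c\,\eps^{-m/(4\sigma)})$ sensors. Algorithm~\ref{alg:rounds} needs only $\mathcal O(\eps^{-2m}\log\log(1/\eps))$ point values, taken in $\log_2\log(1/\eps)+\mathcal O(1)$ rounds.

\section{Conclusion}

An equilibrium depends on the terminal cost only through its value at one distribution, whose location is unknown. A fixed encoder must in effect resolve the cost at every reachable distribution. Adaptive sensors can search for the right one, and \eqref{eq:main} gives the exact benefit of each round.

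Our upper bounds count sensors and assume exact values of the cost. On the torus, we have not bounded the size of a network representing the surrogate. Noisy sensors, common noise, and games in which the population enters the dynamics, such as the cybersecurity model used in \cite{HCL}, are not covered.

\appendix

\section{Technical Proofs}
\label{sec:proofs}

A bar denotes a difference, as in $\bar u=u-u'$. On the torus we use Moser's inequalities \cite[Chapter 13, Section 3]{Tay}. For an integer $k\ge1$, a multi-index with $|\nu|=k$, and a smooth function $\Theta$, they read
\begin{equation}
\label{eq:moser}
\begin{aligned}
\|fh\|_{H^k}&\le C(\|f\|_\infty\|h\|_{H^k}+\|f\|_{H^k}\|h\|_\infty),\\
\|\partial^\nu(fh)-f\partial^\nu h\|_{L^2}&\le C(\|\nabla f\|_\infty\|h\|_{H^{k-1}}+\|f\|_{H^k}\|h\|_\infty),\\
\|\Theta(\cdot,f)\|_{H^k}&\le C_{\Theta,\|f\|_\infty}(1+\|f\|_{H^k}).
\end{aligned}
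\end{equation}
We also use the trace inequality \cite[Chapter 1, Section 3]{LM}, valid for $k\ge0$:
\begin{equation}
\label{eq:trace}
\|f(T)\|_{H^k}\le C\big(\|f\|_{L^2_tH^{k+1}}+\|\partial_tf\|_{L^2_tH^{k-1}}\big).
\end{equation}
Let $\mathbb X:=C_tH^\sigma\cap L^2_tH^{\sigma+1}$. The energy estimate for the heat equation bounds a solution in $\mathbb X$ by its datum in $H^\sigma$ and its source in $L^2_tH^{\sigma-1}$.

\subsection{Proofs of Regularity Results}

\begin{lemma}
\label{lem:stability}
Let $F,g$ be monotone and $L$-Lipschitz, let $\phi,\phi':[0,T]\to E$ be Lipschitz, and let $\zeta,\zeta'\in E$. Let $(u,\mu)$ and $(u',\mu')$ solve \eqref{eq:mfg} from the same $\eta\in\calP_0$, with costs $(F+\phi(t),g+\zeta)$ and $(F+\phi'(t),g+\zeta')$. Put $b=D_qH(\cdot,\nabla u)$, define $b'$ likewise, and set $\calE:=\int_0^T\langle|b-b'|^2,\mu\rangle\,dt$.
\begin{enumerate}
\item[(i)] We have $\|\bar u\|_\infty+\sup_t\|\bar\mu\|_1\le C_L(\|\bar\phi\|_\infty+\|\bar\zeta\|_\infty)$. With finite states the initial distributions may differ, at the price of a term $C_L\|\bar\eta\|_1$.
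\item[(ii)] If $F,g,\phi,\phi',\zeta,\zeta'$ are bounded by $L$ in $E$, then $\sup_t\|\mu\|\le C_L$ and
\[
\sup_t(\|\bar u\|+\|\bar\mu\|)\le C_L\big(\sup_t\|\bar\phi\|+\|\bar\zeta\|\big).
\]
On the torus, the left side can be replaced by $\|\bar u\|_{\mathbb X}+\|\bar\mu\|_{\mathbb X}$.
\item[(iii)] If $\bar\phi=0$, then $\langle\bar u(T),\bar\mu(T)\rangle\le-c\,\calE\le-\beta\|\bar\mu(T)\|_*^2$, where $c,\beta>0$ do not depend on the costs.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $H$ and $H'$ for $H(\cdot,\nabla u)$ and $H(\cdot,\nabla u')$. The equations give
\[
\frac d{dt}\langle\bar u,\bar\mu\rangle=\langle H'-H+b\cdot\nabla\bar u,\mu\rangle+\langle H-H'-b'\cdot\nabla\bar u,\mu'\rangle-\langle F(\mu)-F(\mu')+\bar\phi,\bar\mu\rangle .
\]
Since $H$ is concave with Lipschitz gradient, the first two integrands are at most $-c|b-b'|^2$. Monotonicity of $F$ yields
\begin{equation}
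\label{eq:duality}
c\,\calE\le\langle\bar u(0),\bar\eta\rangle-\langle\bar u(T),\bar\mu(T)\rangle-\int_0^T\langle\bar\phi,\bar\mu\rangle\,dt .
\end{equation}
Next, with a constant that does not depend on the costs,
\begin{equation}
\label{eq:tv}
Y:=\sup_t\|\bar\mu(t)\|_1\le C\big(\|\bar\eta\|_1+\sqrt{\calE}\big).
\end{equation}
With finite states the rates are bounded, so $\|\partial_t\bar\mu\|_1\le C\|\bar\mu\|_1+C\langle|b-b'|,\mu\rangle$, and Gronwall's inequality gives \eqref{eq:tv}. On the torus $\bar\eta=0$. Girsanov's theorem bounds the relative entropy of $\mu(t)$ with respect to $\mu'(t)$ by $\calE/4$, and Pinsker's inequality gives \eqref{eq:tv}. Since $\|\cdot\|_*\le C\|\cdot\|_1$, part (iii) follows.

Let $D=\|\bar\eta\|_1+\|\bar\phi\|_\infty+\|\bar\zeta\|_\infty$. The comparison principle for the HJB equation gives $\|\bar u\|_\infty\le C_L(D+Y)$. Monotonicity of $g$ gives $-\langle\bar u(T),\bar\mu(T)\rangle\le DY$. Hence \eqref{eq:duality} and \eqref{eq:tv} imply $Y^2\le C_L(D^2+DY)$. This proves (i), and also (ii) with finite states.

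It remains to prove (ii) on the torus. Constants may now depend on $L$. Differentiate the HJB equation in $x$. The maximum principle and the growth bound on $D_xH$ give $\|\nabla u\|_\infty\le C$. By \eqref{eq:moser}, $\|H\|_{H^{\sigma-1}}\le C(1+\|u\|)$, so the energy estimate and Gronwall's inequality bound $u$ in $\mathbb X$. Thus $b$ is bounded in $L^\infty_tC^1\cap L^2_tH^\sigma$. Since $\|\mu b\|\le C\|\mu\|\|b\|$, the same argument bounds $\mu$ in $\mathbb X$. The maximum principle also gives $\mu\ge c>0$.

Write $b-b'=-\Gamma\nabla\bar u$, where
\[
\Gamma:=-\int_0^1D^2_{qq}H(\cdot,\nabla u'+\tau\nabla\bar u)\,d\tau\ge c\,\Id .
\]
The matrix $\mu\Gamma$ is bounded in $L^\infty_tC^1\cap L^2_tH^\sigma$. With $R:=H-H'+F(\mu)-F(\mu')+\bar\phi$, the differences solve
\begin{equation}
\label{eq:difference}
\partial_t\bar u+\Delta\bar u+R=0,\qquad
\partial_t\bar\mu=\Delta\bar\mu-\operatorname{div}(\bar\mu b'-\mu\Gamma\nabla\bar u).
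\end{equation}
By \eqref{eq:moser}, at almost every time,
\begin{equation}
\label{eq:products}
\begin{gathered}
\|R\|_{H^{\sigma-1}}\le C(\|\bar u\|+\|\bar\mu\|_1+\|\bar\phi\|),\qquad
\|\bar\mu b'\|\le C(\|\bar\mu\|+\|b'\|\,\|\bar\mu\|_\infty),\\
\|\mu\Gamma\nabla\bar u\|\le C(\|\bar u\|_{H^{\sigma+1}}+\|\mu\Gamma\|\,\|\nabla\bar u\|_\infty).
\end{gathered}
\end{equation}
Also $\|\bar u(T)\|\le CY+\|\bar\zeta\|$, and $Y$ is controlled by (i). The energy estimate and Gronwall's inequality, applied first to $\bar u$ and then to $\bar\mu$, prove (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:steering}]
We construct an equivalent inner product $[\cdot,\cdot]$ on $E_0$ such that
\begin{equation}
\label{eq:strong}
[p-p',S(p)-S(p')]\le-c\|p-p'\|^2\qquad\text{for all small }p,p'\in E_0 .
\end{equation}
This suffices. Indeed, $S$ is Lipschitz near $0$ by Lemma~\ref{lem:stability}(ii), with values in $z_*+E_0$. For a small fixed $\tau>0$, the map $p\mapsto p+\tau(S(p)-z)$ is therefore a contraction on a small closed ball of $(E_0,[\cdot,\cdot])$. It preserves this ball when $z\in z_*+a_0\B$ and $a_0$ is small. Its fixed point $A(z)$ satisfies $S(A(z))=z$ and $A(z_*)=0$, and \eqref{eq:strong} shows that $A$ is Lipschitz.

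We use Lemma~\ref{lem:stability} with $g=0$, $\phi=\phi'=0$, $\zeta=p$ and $\zeta'=p'$.

\emph{Finite states.} We have $\|\partial_tu\|,\|\partial_tu'\|\le C$ and, by (i), $\|\partial_t\bar u\|\le C\|\bar p\|$. Since $\bar p$ has mean zero, $|\nabla\bar p(x)|^2=\|\bar p\|^2+d\,\bar p(x)^2$. Hence, for small $p,p'$, there is a fixed interval $[T-\tau_0,T]$ on which $\nabla u$ and $\nabla u'$ lie in the region of strong concavity and $|\nabla\bar u(t,x)|\ge\|\bar p\|/2$ for all $x$. Thus $\calE\ge c\|\bar p\|^2$, and (iii) gives \eqref{eq:strong} for the Euclidean product.

\emph{Torus, estimate in $L^2$.} The lower bounds on $\mu$ and $\Gamma$ give $\|\nabla\bar u\|^2_{L^2_{t,x}}\le C\calE$. Together with \eqref{eq:tv}, this gives $\|R\|^2_{L^2_{t,x}}\le C\calE$. Apply \eqref{eq:trace} with $k=0$ to $\bar u$ minus its spatial mean, and use Poincar\'e's inequality and (iii). We obtain
\begin{equation}
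\label{eq:low}
\|\bar p\|_{L^2}^2\le C\calE\le-C\int\bar p\,\bar\mu(T).
\end{equation}

\emph{Torus, estimate at top order.} Collect the lower-order norms in
\[
\mathcal R:=\|\bar u\|_{L^2_tH^\sigma}+\|\bar\mu\|_{L^2_tH^\sigma}+\|\nabla\bar u\|_\infty+\|\bar\mu\|_\infty .
\]
Interpolate in space between the bounds (i) and (ii), and then interpolate $\|\bar p\|_\infty$ between $L^2$ and $H^\sigma$. For every $\epsilon>0$ this gives
\begin{equation}
\label{eq:lot}
\mathcal R\le\epsilon\|\bar p\|+C_\epsilon\|\bar p\|_{L^2}.
\end{equation}
For $|\nu|=\sigma$, equation \eqref{eq:difference} and $\bar\mu(0)=0$ imply
\[
\int\partial^\nu\bar p\,\partial^\nu\bar\mu(T)=\int_0^T\Big(-\langle\partial^\nu R,\partial^\nu\bar\mu\rangle_{H^{-1},H^1}+\int\nabla\partial^\nu\bar u\cdot\partial^\nu(\bar\mu b'-\mu\Gamma\nabla\bar u)\Big)dt .
\]
By \eqref{eq:products} and the commutator bound in \eqref{eq:moser},
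\[
\|R\|_{L^2_tH^{\sigma-1}}+\|\bar\mu b'\|_{L^2_tH^\sigma}+\|\partial^\nu(\mu\Gamma\nabla\bar u)-\mu\Gamma\nabla\partial^\nu\bar u\|_{L^2_{t,x}}\le C\mathcal R .
\]
These terms are paired with factors of norm at most $C\|\bar p\|$, by (ii). Setting $\mathcal D:=\sum_{|\nu|=\sigma}\|\nabla\partial^\nu\bar u\|_{L^2_{t,x}}^2$ and using $\mu\Gamma\ge c\,\Id$, we get
\[
\sum_{|\nu|=\sigma}\int\partial^\nu\bar p\,\partial^\nu\bar\mu(T)\le-c\,\mathcal D+C\|\bar p\|\mathcal R .
\]
On the other hand, \eqref{eq:trace} with $k=\sigma$ gives $\|\bar p\|^2\le C(\mathcal D+\mathcal R^2)$. By \eqref{eq:lot} with $\epsilon$ small, the right side above is at most $-c\|\bar p\|^2+C\|\bar p\|_{L^2}^2$. In view of \eqref{eq:low}, inequality \eqref{eq:strong} holds for
\[
[f,h]:=\sum_{|\nu|=\sigma}\int\partial^\nu f\,\partial^\nu h+C'\int fh
\]
when $C'$ is large enough.
\end{proof}

\subsection{Proofs of Approximation and Generalization Guarantees}
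\label{sec:upper}

We suppress $\eta$ from the notation. Lemma~\ref{lem:stability}, applied with $g=\lambda J$ and $\zeta=\kappa$, gives for $\kappa,\kappa'\in\calK$
\begin{equation}
\label{eq:Z}
\begin{aligned}
\|\Phi_0(\cdot,\kappa)-\Phi_0(\cdot,\kappa')\|_\infty+\|Z(\kappa)-Z(\kappa')\|_*&\le C\|\kappa-\kappa'\|_\infty,\\
Z(\kappa)-Z(\kappa')&\in C\|\kappa-\kappa'\|\,\B .
\end{aligned}
\end{equation}

\begin{lemma}
\label{lem:iteration}
Let $g\in\calG^1$, and let $\calC\subset\calP$ be closed, convex and contain $z^g$. Suppose that $\|\widehat g(z)\|\le\Lambda$ and $\|\widehat g(z)-g(z)\|_\infty\le e$ for all $z\in\calC$. After $\ell$ steps of \eqref{eq:iteration} with a $\rho$-accurate surrogate,
\[
\|z-z^g\|_*+\|\Psi(\cdot,\widehat g(z)-\lambda Jz)-u^{\eta,g}\|_\infty\le C(\theta^\ell+e+\rho).
\]
\end{lemma}

\begin{proof}
Inequality \eqref{eq:beta} for the costs $g_\kappa$ and $g_{\kappa'}$ reads
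\[
(\lambda+\beta)\|Z(\kappa)-Z(\kappa')\|_*^2\le-\langle\kappa-\kappa',Z(\kappa)-Z(\kappa')\rangle .
\]
Hence $Z$ is $(\lambda+\beta)^{-1}$-Lipschitz from $E$ to $E^*$. Expanding the square and using monotonicity,
\[
\|g(z)-g(z')-\lambda J(z-z')\|^2\le(\Lambda^2+\lambda^2)\|z-z'\|_*^2=\lambda(\lambda+\beta)\|z-z'\|_*^2 .
\]
So $z\mapsto Z(g(z)-\lambda Jz)$ is a $\theta$-contraction, and its fixed point is $z^g$ by \eqref{eq:reduction}. The projection is nonexpansive and fixes $z^g$. By \eqref{eq:Z}, each inexact step adds an error of at most $\rho+Ce$. Summing a geometric series bounds $\|z-z^g\|_*$. The bound for $\Psi$ then follows from \eqref{eq:reduction} and \eqref{eq:Z}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Part (a) is Lemma~\ref{lem:iteration} with $e=0$.

For (b), the set $\Omega=[0,T]\times\calP\times\calK$ is a convex body of dimension $2d$. By Lemma~\ref{lem:stability}(i) and the HJB equation, each coordinate of $\Phi_0$ is $L_0$-Lipschitz on $\Omega$ for the $\ell^1$ norm, with $L_0\le C$. Given sample points $y_1,\dots,y_n$, define coordinatewise the McShane interpolant
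\[
\Psi_n(y):=\min_{i\le n}\{\Phi_0(y_i)+L_0\|y-y_i\|_1\}.
\]
A binary tree of minima realizes it as a ReLU network of size $Cn$. Its uniform error is at most $2L_0\max_{y\in\Omega}\min_i\|y-y_i\|_1$.

For $h\le1$, the set $\Omega$ has an $h$-net of size $Ch^{-2d}$, and each ball of radius $h$ centered in $\Omega$ has probability at least $ch^{2d}$. A union bound shows that the error is at most $C(\log n/n)^{1/(2d)}$ with probability at least $1-1/n$. Since $\Phi_0(T,\kappa)=\kappa+\lambda Z(\kappa)$, the map $\widehat Z(\kappa):=(\Psi_n(T,\kappa)-\kappa)/\lambda$ has error of the same order. Now apply (a).
\end{proof}

Let $\be_x$ denote the Dirac mass at $x$, and fix $\rho\in(0,1]$. Choose a finite set $X\subset\calX$ and a measurable map $\pi:\calX\to X$ with $\|\be_x-\be_{\pi(x)}\|_*\le\rho$. With finite states take $X=[d]$. On the torus, $E\subset C^1$ allows $|X|\le C\rho^{-m}$.

Let $Q$ be the orthogonal projection of $E$ onto the span of $\{J\be_y:y\in X\}$. Then $Qp$ is determined by the values of $p$ on $X$, and $p-Qp$ vanishes on $X$. Therefore
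\begin{equation}
\label{eq:Q}
\|p-Qp\|_\infty\le\rho\|p\|.
\end{equation}

\begin{lemma}
\label{lem:taylor}
Let $g\in\calG^s$ and $z_0\in\calP$. From at most $(|X|+1)^s$ point values of $g$, at locations that do not depend on $g$, one can form $\widehat g:\calP\to E$ with $\|\widehat g(z)\|\le\Lambda$ and
\[
\|\widehat g(z)-Qg(z)\|\le C(\|z-z_0\|_*^s+\rho)\qquad\text{for all }z\in\calP .
\]
\end{lemma}

\begin{proof}
Let $\tau=\rho/s$. Sample $g(x,\cdot)$, for $x\in X$, at the measures $z_0+\tau\sum_{i\le l}(\be_{y_i}-z_0)$ with $0\le l\le s-1$ and $y_i\in X$. They lie in $\calP$ by convexity, and there are at most $(|X|+1)^{s-1}$ of them.

These values determine the mixed difference quotient of $Qg$ in the directions $\be_{y_1}-z_0,\dots,\be_{y_l}-z_0$. It is an average of the corresponding derivative over points of $\calP$ within $C\rho$ of $z_0$. So it is within $C\rho$ of $QD^lg(z_0)[\be_{y_1}-z_0,\dots,\be_{y_l}-z_0]$.

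Integrate each $y_i$ against the image measure $\pi_\#z$. Since $\|\pi_\#z-z\|_*\le\rho$, the result is within $C\rho$ of $QD^lg(z_0)[z-z_0,\dots,z-z_0]$. Insert these quantities into the Taylor polynomial of degree $s-1$, whose remainder is at most $\Lambda\|z-z_0\|_*^s$. Finally, project onto the ball of radius $\Lambda$ in $E$, which contains $Qg(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $D\ge2$ be a large constant, write $\omega=\omega(M)$, and suppose $(D^2\omega)^{s_r}\le\eps\le1$. With $s_0=0$, set
\[
\rho:=\eps/D,\qquad\delta_j:=\max\{\eps,\,D(D\omega)^{s_j}\}.
\]
Then $\delta_0=D$ and $\delta_r=\eps$. Since $s_{j+1}=s(s_j+1)$ and $D\omega\le1$, the numbers $\epsilon_j:=(\delta_j\omega)^s+\rho$ satisfy
\begin{equation}
\label{eq:recursion}
\tfrac D2\,\epsilon_j\le\max\{D(\delta_j\omega)^s,\eps\}\le\delta_{j+1}.
\end{equation}
No constant below depends on $D$ or $j$.

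We show by induction that $z^g\in\calC_j$. For $j=0$ this follows from the bound on $\|\mu\|$ in Lemma~\ref{lem:stability}(ii), if $D$ is large. Suppose $z^g\in\calC_j$. By \eqref{eq:entropy}, $\calC_j$ is covered by $M$ balls centered in $\calP$ of radius $C(\delta_j\omega+\rho)$. Apply Lemma~\ref{lem:taylor} at each center, and at each point use the model of the nearest center. Then $\|\widehat g-Qg\|\le C\epsilon_j$ on $\calC_j$. By \eqref{eq:Q} and Lemma~\ref{lem:iteration}, the values $z$ and $\kappa$ computed in this round satisfy
\begin{equation}
\label{eq:round}
\|z-z^g\|_*+\|\Psi(\cdot,\kappa)-u^{\eta,g}\|_\infty\le C\epsilon_j .
\end{equation}
Put $\kappa^Q:=Qg(z^g)-\lambda Jz^g\in\calK$. Then $\|\kappa-\kappa^Q\|\le C\epsilon_j$ and $\|\kappa^Q-\kappa^g\|_\infty\le\Lambda\rho$. Decompose
\[
z^g-\widehat Z(\kappa)=\big(Z(\kappa^g)-Z(\kappa^Q)\big)+\big(Z(\kappa^Q)-Z(\kappa)\big)+\big(Z(\kappa)-\widehat Z(\kappa)\big).
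\]
The sum of the first and third terms lies in $C_0\rho\,\B_*$, where $C_0$ depends only on $\Lambda$ and the constant in \eqref{eq:Z}. The second term lies in $C\epsilon_j\B$, which is contained in $\delta_{j+1}\B$ by \eqref{eq:recursion} if $D$ is large. This closes the induction.

For $j=r-1$, \eqref{eq:round} and \eqref{eq:recursion} bound the output error by $\delta_r=\eps$. The number of sensors is at most $rM(|X|+1)^s$.
\end{proof}

\subsection{Proofs of Lower Bounds}

Both lower bounds use one linear family of costs, built on a tree of nested balls. Fix $\eta$, $r$ and $M\ge2$. By \eqref{eq:entropy}, choose $v_1,\dots,v_M\in\B$ at mutual distance at least $\gamma:=c\,\omega(M)\le1$. Fix also a nonzero $v_+\in\B$, independent of $M$, and let $v_-=-v_+$. For a small constant $a\le\min\{1/4,a_0/2\}$, define new scales
\[
\delta_0:=a,\qquad h_j:=\gamma\delta_{j-1}/2,\qquad\delta_j:=ah_j^s\qquad(1\le j\le r).
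\]
Then $\delta_j\le h_j/4\le\delta_{j-1}/8$, and
\begin{equation}
\label{eq:deltar}
\delta_r=a(a\gamma/2)^{s_r}\ge(a^2\gamma/2)^{s_r}.
\end{equation}

\noindent\textbf{The tree.} A \emph{node} is a word $w\in[M]^j$ with $0\le j\le r$, and $j=|w|$ is its level. Its children are the words $wi$, where $i\in[M]$ if $j<r$ and $i\in\{+,-\}$ if $j=r$. Set
\[
z_\emptyset:=z_*,\qquad z_{wi}:=z_w+\delta_{|w|}v_i .
\]
All these points lie in $z_*+a_0\B$, the domain of the map $A$ in Theorem~\ref{thm:steering}.

For a node of level $j\ge1$, let $U_w\subset E^*$ be the open ball of radius $h_j$ about $z_w$. Its \emph{core} is the concentric open ball of radius $h_j/2$. Balls of siblings are disjoint. Since $\delta_j+h_{j+1}\le\frac38h_j$, the ball of a child lies in the core of its parent. For $|w|=r$, the points $z_{w\pm}$ lie in the core of $U_w$.

\noindent\textbf{The costs.} Fix a smooth function $\psi$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Let $\psi_\emptyset=1$, and let $\psi_w(z)=\psi(\|z-z_w\|_*^2/h_{|w|}^2)$ for the other nodes. Put $\lambda_0:=\Lambda/(2+2\operatorname{diam}\calP)$. For coefficients $\xi_w\in E$, let $g_\xi$ be the derivative of the smooth functional
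\[
z\longmapsto\frac{\lambda_0}2\|z-z_*\|_*^2+\sum_{w}\psi_w(z)\langle\xi_w,z-z_w\rangle .
\]
The cost $g_\xi$ is affine in $\xi$. The node $w$ contributes the constant $\xi_w$ on the core of $U_w$ and nothing outside $U_w$. The root contributes $\xi_\emptyset$ everywhere.

Let $A_0(z):=A(z)-\lambda_0J(z-z_*)$, and define the increments
\[
\chi_{wi}:=A_0(z_{wi})-A_0(z_w)\quad(|w|<r),\qquad
\chi_{w\pm}:=A_0(z_{w\pm})-A_0(z_w)\pm C_1\delta_r\quad(|w|=r).
\]
Here $C_1\delta_r$ is a constant function on $\calX$. For $|w|=r$, put $u_w^\pm:=u^{A(z_{w\pm})}\pm C_1\delta_r$. By Theorem~\ref{thm:steering} and Lemma~\ref{lem:stability}(i), we can fix $C_1$ and then $C_2$, independently of $a$, $M$ and $r$, so that
\begin{equation}
\label{eq:gap}
u_w^+-u_w^-\ge2\delta_r\ \text{ on }[0,T]\times\calX,\qquad\|\chi_{wi}\|\le C_2\delta_{|w|}.
\end{equation}

\begin{lemma}
\label{lem:tree}
For a sufficiently small $a$, independent of $M$ and $r$, the following holds. If $\|\xi_w\|\le2C_2\delta_{|w|}$ for all nodes, then $g_\xi\in\calG^s$, and $g_\xi$ is the derivative of a convex functional. Suppose also that $\emptyset=w_0,w_1,\dots,w_r,w_{r+1}=w_r\pm$ is a path in the tree with $\xi_{w_j}=\chi_{w_{j+1}}$ for $0\le j\le r$. Then the equilibrium for $g_\xi$ has value function $u^\pm_{w_r}$ and terminal distribution $z_{w_r\pm}$.
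\end{lemma}

\begin{proof}
Consider the contribution to $g_\xi$ of a node $w$ of level $j\ge1$. It has norm at most $C\delta_j$. For $1\le k\le s$, its $k$th derivative has norm at most $C\delta_jh_j^{-k}\le Ca$, and vanishes outside the annulus obtained by removing the core from $U_w$. These annuli are pairwise disjoint over the whole tree. Each point lies in at most one ball of each level, and $\sum_j\delta_j\le2a$.

Hence $g_\xi-\lambda_0J(\cdot-z_*)$ and its first $s$ derivatives are bounded by $Ca$. Choose $a$ with $Ca\le\lambda_0$. Then $g_\xi$ is monotone on $E^*$ and belongs to $\calG^s$.

The point $z=z_{w_{r+1}}$ lies in the cores of $U_{w_1},\dots,U_{w_r}$ and in no other ball. The increments telescope, so $g_\xi(z)=A(z)\pm C_1\delta_r$. Adding a constant to a terminal cost adds it to $u$ and leaves $\mu$ unchanged. Since $S(A(z))=z$, the pair $(u^\pm_{w_r},\mu^{A(z)})$ solves \eqref{eq:mfg} with terminal cost $g_\xi$.
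\end{proof}

Let $V\subset E$ be the span of the increments $\chi_{wi}$. It has dimension at most $4M^r$. The next lemma hides a whole coefficient from a family of sensors, with a bound that does not depend on this dimension.

\begin{lemma}
\label{lem:kernel}
Given at most $M/2$ linear functionals on $V^M$, there are $i\in[M]$ and a linear map $\mathsf R$ from $V$ into their common kernel such that $(\mathsf R\vartheta)_i=\vartheta$ and $\sum_l\|(\mathsf R\vartheta)_l\|^2\le2\|\vartheta\|^2$ for all $\vartheta\in V$.
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto the kernel, let $\iota_i:V\to V^M$ be the $i$th inclusion, and let $P_i=\iota_i^*P\iota_i$. The operators $\Id-P_i$ are positive semidefinite, and their traces sum to $\operatorname{tr}(\Id-P)\le M/2$. So $P_i\ge\frac12\Id$ for some $i$. Take $\mathsf R=P\iota_iP_i^{-1}$. Then $\iota_i^*\mathsf R=\Id$ and $\mathsf R^*\mathsf R=P_i^{-1}\le2\,\Id$.
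\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix a method and take $M=2N$. For $j=0,\dots,r$, we construct a path $w_0,\dots,w_j$ and coefficients $\xi^j(\vartheta)$, affine in $\vartheta\in V$, with three properties.
\begin{enumerate}
\item On levels below $j$, they do not depend on $\vartheta$, obey the norm bound of Lemma~\ref{lem:tree}, and satisfy $\xi_{w_l}=\chi_{w_{l+1}}$ for $l<j$.
\item On level $j$, they have norm at most $\sqrt2\|\vartheta\|$, and $\xi_{w_j}=\vartheta$. On deeper levels they vanish.
\item The values returned in the first $j$ rounds do not depend on $\vartheta$.
\end{enumerate}
For $j=0$, take $\xi_\emptyset=\vartheta$.

Suppose the construction is complete for some $j<r$. By (3), the sensors of the first $j+1$ rounds do not depend on $\vartheta$. They induce at most $N$ linear functionals on the coefficients of the $M$ children of $w_j$. Let $i$ and $\mathsf R$ be given by Lemma~\ref{lem:kernel}, and set $w_{j+1}=w_ji$. Define $\xi^{j+1}(\vartheta)$ by starting from $\xi^j(\chi_{w_{j+1}})$ and placing $\mathsf R\vartheta$ on the children of $w_j$.

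Properties (1) and (2) follow from \eqref{eq:gap} and Lemma~\ref{lem:kernel}. The added term is annihilated by all the sensors just listed. By induction on the round, the method therefore chooses the same sensors and receives the same values through round $j+1$. This proves (3).

At $j=r$, take $\vartheta=\chi_{w_r+}$ and $\vartheta=\chi_{w_r-}$. By Lemma~\ref{lem:tree}, both costs are admissible, and by (3) they lead to the same output. Their value functions differ everywhere by at least $2\delta_r$, and their terminal distributions differ by $2\delta_rv_+$. The claim follows from \eqref{eq:deltar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:average}]
We may condition on the randomness of the method and assume that it is deterministic.

\emph{Step 1: the distribution.} Independently for each node $w$, let $I_w$ index a uniformly random child, and let $\mathsf n_w$ be a standard Gaussian vector in $V$. For a small constant $c_1\le C_2$, set
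\[
\xi_w:=\chi_{wI_w}+\tau\mathsf n_w,\qquad\tau:=\frac{c_1\delta_r}{80M^{2r}}.
\]
The pointers $I=(I_w)$ define a path by $W_0=\emptyset$ and $W_{j+1}=W_jI_{W_j}$. Since $\E\sum_w\|\mathsf n_w\|\le4M^{2r}$, the event $\mathcal A=\{\tau\sum_w\|\mathsf n_w\|\le c_1\delta_r\}$ has probability at least $0.95$. On $\mathcal A$ we have $g_\xi\in\calG^s$. Let $\mathbb Q$ be the law of $g_\xi$ given $\mathcal A$.

On $\mathcal A$, the noise changes $g_\xi(z_{W_{r+1}})$ by a vector $\zeta$ of norm at most $c_1\delta_r$. By Lemma~\ref{lem:tree}, the cost $g_\xi-\zeta$ has value function $u^\pm_{W_r}$, with sign $I_{W_r}$. By Lemma~\ref{lem:stability}(i), the value function for $g_\xi$ is within $\delta_r/4$ of it when $c_1$ is small. So, by \eqref{eq:gap}, an output with error below $\delta_r/2$, together with $W_r$, determines $I_{W_r}$. We show that this sign is hard to guess under the unconditioned law.

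\emph{Step 2: total information.} The value of a sensor is a known constant plus $r+1$ linear forms, one in the coefficients of each level. Reveal these forms separately, and let $\calT_j$ denote everything revealed in the first $j$ rounds. Each revealed number is a function of one level and of numbers revealed earlier. By induction, the levels $(I_w,\mathsf n_w)_{|w|=l}$, $0\le l\le r$, remain independent given $\calT_j$.

Replace each form by its normalized component orthogonal to the earlier forms on the same level, discarding it if that component vanishes. This does not change the information. Given $I$ and the past, the new number is Gaussian with variance $\tau^2$, and its mean has absolute value at most $C_2M^{r/2}$. Gaussian laws maximize entropy for a given second moment. So, given the past, the mutual information of this number with $I$ is at most
\[
\tfrac12\log(1+C_2^2M^r/\tau^2)\le C_r\log M ,
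\]
where we used \eqref{eq:deltar} and $\omega(M)\ge c/M$. The chain rule gives
\begin{equation}
\label{eq:information}
\MI(I;\calT_r)\le C_rN\log M .
\end{equation}

\emph{Step 3: one level per round.} For a node $w$ of level $j$, let $\mathsf d_w\in[0,1]$ be the total variation distance between the law of $I_w$ given $\calT_j$ and the uniform law. Thus $\mathsf d_\emptyset=0$. Pinsker's inequality and independence of the pointers give
\begin{equation}
\label{eq:pinsker}
\E\sum_{|w|=j}\mathsf d_w^2\le\frac12\sum_{|w|=j}\MI(I_w;\calT_j)\le\frac12\MI(I;\calT_r).
\end{equation}
Let $j\ge1$ and condition on $\calT_{j-1}$, which fixes the sensors of round $j$. The array $(\mathsf d_w)_{|w|=j}$ is then a function of level $j$ alone. The node $W_{j-1}$ is a function of the levels below $j-1$, and its pointer belongs to level $j-1$. By conditional independence of the levels, replacing this pointer by a uniform one changes $\E\,\mathsf d_{W_j}$ by at most $\E\,\mathsf d_{W_{j-1}}$. With the Cauchy--Schwarz inequality and \eqref{eq:pinsker},
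\[
\E\,\mathsf d_{W_j}\le\E\,\mathsf d_{W_{j-1}}+\E\,\frac1M\sum_{i=1}^M\mathsf d_{W_{j-1}i}
\le\E\,\mathsf d_{W_{j-1}}+\Big(\frac{\MI(I;\calT_r)}{2M}\Big)^{1/2}.
\]
Take $M=\lceil C_r'N\log N\rceil$ with $C_r'$ large. Then \eqref{eq:information} gives $\E\,\mathsf d_{W_r}\le0.05$.

Given $\calT_r$, the node $W_r$ is independent of level $r$. So any guess of $I_{W_r}$ from $(\calT_r,W_r)$ succeeds with probability at most $0.55$. By Step 1, under $\mathbb Q$ the error is below $\delta_r/2$ with probability at most $0.55/0.95<3/5$. Now use \eqref{eq:deltar}.
\end{proof}

\subsection{Proofs of the Rates}

\begin{proof}[Proof of \eqref{eq:main} and Corollary~\ref{cor:curse}]
Fix $r$ and let $N$ be large. Apply Theorem~\ref{thm:main}(b) with $\eps=(C\omega(M))^{s_r}$. Take $M=\lfloor N/(Cr)\rfloor$ with finite states and $M=\lfloor\sqrt N\rfloor$ on the torus. In both cases at most $N$ sensors are used, and $\omega(M)\asymp\omega(N)$. Together with Theorem~\ref{thm:main}(a), this proves \eqref{eq:main}. Inverting it gives the orders of $N_r(\eps)$. A network of size $N$ depends on at most $N$ of its inputs, so the size bound in (b) follows from Theorem~\ref{thm:main}(a) with $r=1$.

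For the second claim in (a), fix $M$ with $C\omega(M)\le1/2$. Then $CrM$ sensors give error $2^{-s_r}$, which proves the upper bound. Conversely, a method with $N$ sensors has at most $N$ nonempty rounds. Hence $(c\,\omega(N))^{s_N}\le\eps$, which forces $N\ge c\log\log(1/\eps)$.

For (c), Theorem~\ref{thm:main}(a) requires
\[
s_r\ge(1+o(1))\frac m{2\sigma}\,\frac{\log(1/\eps)}{\log\log(1/\eps)} .
\]
With $M=\lfloor\eps^{-(\alpha-ms)/2}\rfloor$, the hypothesis of Theorem~\ref{thm:main}(b) is a condition of the same form. The least $r$ satisfying it is at most $\log(1/\eps)$ for small $\eps$, so $CrM\eps^{-ms}\le\eps^{-\alpha}$. Finally, $s_r=r$ if $s=1$, and $s^r\le s_r\le2s^r$ if $s\ge2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:running}]
The lower bound follows by fixing $F=0$. For the upper bound, take $\rho$, $\delta_j$ and $\epsilon_j$ as in the proof of Theorem~\ref{thm:main}(b), enlarging $D$ and $C_0$ if necessary. Let $\mathcal S_j$ be the set of pairs in $\calG^s\times\calG^s$ consistent with the first $j$ rounds. We choose the sensors so that any two members of $\mathcal S_j$ have equilibria satisfying
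\begin{equation}
\label{eq:tube}
\|\bar u\|_\infty\le\delta_j,\qquad\bar\mu(t)\in\delta_j\B+C_0\rho\,\B_*\quad\text{for all }t .
\end{equation}
For $j=0$ this follows from the a priori bounds in the proof of Lemma~\ref{lem:stability}.

Suppose \eqref{eq:tube} holds for $j$, and select one member of $\mathcal S_j$. Its flow of measures is $C$-Lipschitz in time in $E^*$, by the KFP equation. Use a time grid of mesh $\rho$, together with \eqref{eq:tube} and \eqref{eq:entropy}. The flows of all members of $\mathcal S_j$ are then covered by $CM/\rho$ balls centered in $\calP$ of radius $C(\delta_j\omega+\rho)$. In round $j+1$, apply the sensors of Lemma~\ref{lem:taylor} to both costs at every center.

Let $(F,g),(F',g')\in\mathcal S_{j+1}$, and let $(u,\mu)$ be the equilibrium of the first pair. Put $\phi(t)=(F-F')(\mu(t))$ and $\zeta=(g-g')(\mu(T))$. The two pairs have the same Taylor models, so $\sup_t\|Q\phi(t)\|+\|Q\zeta\|\le C\epsilon_j$.

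Now $(u,\mu)$ is also the equilibrium for $(F'+\phi,g'+\zeta)$. Compare it with the equilibrium for $(F'+Q\phi,g'+Q\zeta)$. By Lemma~\ref{lem:stability}(i) and \eqref{eq:Q}, the value functions differ by at most $C\rho$, and the flows by an element of $C_0\rho\,\B_*$. Next compare this intermediate equilibrium with that for $(F',g')$. By Lemma~\ref{lem:stability}(ii), the value functions differ by at most $C\epsilon_j$, and the flows by an element of $C\epsilon_j\B$. With \eqref{eq:recursion}, this proves \eqref{eq:tube} for $j+1$.

After $r$ rounds, return the value function of any member of $\mathcal S_r$. The error is at most $\eps$, and at most $CrM\eps^{-ms-1}$ sensors are used. The preceding proof now applies with $ms+1$ in place of $ms$.
\end{proof}

\end{document}
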